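# SHORT PROOFS FOR ESSENTIAL SMOOTHNESS, THE SUBDIFFERENTIAL FORMULA, AND LEGENDRE FUNCTIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke, Borwein and Combettes gave five equivalent descriptions of essential smoothness for a proper lower semicontinuous convex function on a real Banach space. A short proof of their theorem is presented. It rests on Ekeland's principle, the sum rule and weak\* compactness, and it uses neither maximal monotonicity nor directional derivatives at boundary points. When the domain has nonempty interior, their subdifferential formula is obtained from one application of the sum rule, in the sharper form due to Borwein and Yao. Compatibility with the classical notions in Euclidean spaces, and duality and zone consistency in reflexive spaces, follow in a few lines each.

*Keywords:* Bregman projection; Ekeland's principle; essentially smooth; Legendre function; subdifferential; sum rule; zone consistent.

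*Mathematics Subject Classification:* Primary 52A41; Secondary 46G05, 46N10, 90C25

## 1. Introduction

### 1.1. Legendre functions (from Euclidean to Banach spaces)

Let $f$ be proper, convex and lower semicontinuous. In Rockafellar's Euclidean theory [11, Sec. 26], essential smoothness means that $f$ is differentiable on $\operatorname{int}\operatorname{dom}f\neq\emptyset$ and that its gradient blows up at the boundary. Essential strict convexity means strict convexity on all convex subsets of $\operatorname{dom}\partial f$. For Banach spaces, Bauschke, Borwein and Combettes [1] call $f$

- *essentially smooth* when $\partial f$ is single-valued and locally bounded at each point of its domain;
- *essentially strictly convex* when it has the classical property and, in addition, $(\partial f)^{-1}$ is locally bounded at each point of its domain;
- *Legendre* when it has both properties.

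The central theorem of their paper, [1, Theorem 5.6], identifies this notion of essential smoothness with the classical boundary conditions. It underlies their application to Bregman projections. In a reflexive space, the projection induced by a Legendre function onto a closed convex set meeting $\operatorname{int}\operatorname{dom}f$ is a well-defined self-map of $\operatorname{int}\operatorname{dom}f$, so it can be iterated. This is *zone consistency* in the sense of Censor and Lent [4].

### 1.2. Earlier proofs

The proof of [1, Theorem 5.6] draws on two bodies of results. One consists of the maximal monotonicity of $\partial f$ and the Rockafellar–Veselý theorem on local boundedness. The other is an analysis of $f'(x;\cdot)$ at boundary points $x$: a generalized max formula, a dichotomy theorem proved by a category argument, and two limiting lemmas [1, Theorems 2.10 and 4.1, Lemmas 4.2 and 4.4]. A note of Chambolle [5] proves one implication directly, for functions that are $C^1$ on the interior of their domain: blow-up of the gradient excludes subgradients on the boundary.

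The other substantial theorem of [1] is the subdifferential formula [1, Theorem 4.5], an extension of [11, Theorem 25.6]. The shortest earlier proof known to us is that of Borwein and Yao [3, Theorem 4.7 and Corollary 4.10]. They treat all maximal monotone operators whose domain has nonempty interior, and they remove an outer closure from the formula. Their proof separates cases by means of the tangent cone and then needs a further compactness argument for that closure. Nguyen and Khanh [9, Corollary 4.1] follow this technique in reflexive spaces.

There is a textbook account of Legendre functions in [2, Chap. 7], and [1] points to related formulas in [8, 12]. We did not have these three texts at hand, so our detailed comparisons are with [1] and [3].

### 1.3. Objective in this paper

*We aim to prove the principal theorems of [1], in full generality, by shorter arguments that use only textbook convex analysis.*

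### 1.4. Standing assumptions

From now on, $X$ is a real Banach space, $f\colon X\to\,]-\infty,+\infty]$ is proper, convex and lower semicontinuous, and
$$U=\operatorname{int}\operatorname{dom}f.$$
The set $U$ may be empty unless we say otherwise.

### 1.5. Summary of the main results

We prove all five results singled out in [1, Sec. 1.5]:

- the **characterizations of essential smoothness**, in every Banach space (Theorem 4.1);
- the **subdifferential formula**, when $U\neq\emptyset$ (Theorem 5.1 and Corollary 5.2);
- **duality**, in reflexive spaces (Theorem 6.2);
- **compatibility**, in Euclidean spaces (Theorem 6.3);
- **zone consistency**, in reflexive spaces (Theorem 6.4).

The statements are known, and the contribution lies in three simplifications of the proofs. First, one penalized minimization replaces the theory of maximal monotone operators. Second, the five conditions are arranged in a cycle that never evaluates a directional derivative at a boundary point. Third, the subdifferential formula is read as the optimality condition for minimizing a support function over a convex set.

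### 1.6. Organization of the paper

Section 2 lists the standard tools, and Sec. 3 contains three short lemmas. The main theorem is proved in Sec. 4 and the subdifferential formula in Sec. 5. These two sections are independent of each other. Section 6 treats Legendre functions.

### 1.7. Notation

We write $B(x;r)$ for a closed ball, $B_{X^*}$ for the dual unit ball, $\iota_C$ for the indicator function of a set $C$, and $N_C=\partial\iota_C$ for its normal cone. Differentiability is in the sense of Gâteaux, and $f'(x;h)$ is the one-sided directional derivative. A set-valued map is *locally bounded* at $x$ if it maps some ball centred at $x$ into a bounded set.

## 2. Facts

Besides the Hahn–Banach and Banach–Alaoglu theorems, we need the following textbook results.

### 2.1. Interior points

**Fact 2.1.** If $x\in\operatorname{dom}f$, $y\in U$ and $0<t\le1$, then $x+t(y-x)\in U$. In particular, $\operatorname{dom}f\subseteq\operatorname{cl}U$ when $U\ne\emptyset$.

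**Proof.** See [7, Sec. 11.A]. □

**Fact 2.2.** If $y\in U$, then $f$ is continuous at $y$ and $\partial f(y)\neq\emptyset$. Moreover, $f$ is differentiable at $y$ exactly when $\partial f(y)$ is a singleton, and then $\partial f(y)=\{\nabla f(y)\}$.

**Proof.** See [10, Chap. 1 and Proposition 3.3]. □

### 2.2. Minimization

**Fact 2.3 (Sum Rule).** Suppose $g,h\colon X\to\,]-\infty,+\infty]$ are convex and $h$ is finite and continuous at some point of $\operatorname{dom}g$. Then $\partial(g+h)=\partial g+\partial h$. Lower semicontinuity is not required.

**Proof.** See [13, Theorem 2.8.7]. □

**Fact 2.4 (Ekeland).** Suppose $g\colon X\to\,]-\infty,+\infty]$ is lower semicontinuous and bounded below, and $a\in\operatorname{dom}g$. Then some $z$ with $g(z)\le g(a)$ minimizes $g+\|\cdot-z\|$.

**Proof.** See [6] or [13, Theorem 1.4.1]. □

### 2.3. Conjugates and support functions

**Fact 2.5.** The conjugate $f^*$ is proper, convex and lower semicontinuous. In particular, $f$ has a continuous affine minorant. For $x\in X$ and $x^*\in X^*$, we have $x^*\in\partial f(x)\Leftrightarrow x\in\partial f^*(x^*)$.

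**Proof.** See [13, Secs. 2.3 and 2.4]. □

**Fact 2.6.** If $\emptyset\neq L\subseteq X^*$ and $\sigma=\sup\langle L,\cdot\rangle$, then $\partial\sigma(0)=\operatorname{cl}_{w^*}\operatorname{conv}L$. Subgradients of the norm lie in $B_{X^*}$, and at nonzero points they have norm $1$.

**Proof.** The first statement is the separation theorem in $(X^*,w^*)$. For both, see [13, Sec. 2.4]. □

## 3. On Bounded Subgradients

Given $x^*\in\partial f(x)$, we may replace $f$ by $w\mapsto f(x+w)-f(x)-\langle x^*,w\rangle$. This translates $\operatorname{dom}f$ by $-x$ and the graph of $\partial f$ by $-(x,x^*)$, and it reduces matters to
$$x=0,\qquad x^*=0,\qquad f\ge f(0)=0.\tag{3.1}$$

**Lemma 3.1.** *The set $\operatorname{dom}\partial f$ is nonempty. If $\partial f$ is locally bounded at $x\in\operatorname{dom}\partial f$, then $x\in U$.*

**Proof.** Let $g$ be convex, lower semicontinuous and bounded below, and let $a\in\operatorname{dom}g$. By Facts 2.4, 2.3 and 2.6, there is a point $z$ such that
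$$g(z)\le g(a)\quad\text{and}\quad\partial g(z)\cap B_{X^*}\neq\emptyset.\tag{3.2}$$
Taking for $g$ the difference of $f$ and a continuous affine minorant proves the first statement.

For the second, assume (3.1). Choose $r,M>0$ such that all subgradients of $f$ at points of $B(0;2r)$ have norm less than $M$. Fix $y\in B(0;r)$ and apply (3.2) to
$$g=f+(M+1)\|\cdot-y\|,\qquad a=0.$$
Since $f\ge0=f(0)$, the inequality $g(z)\le g(0)$ gives $\|z-y\|\le\|y\|$, so $\|z\|\le2r$. By the sum rule, there are $z^*\in\partial f(z)$ and a subgradient $u^*$ of the norm at $z-y$ with $\|z^*+(M+1)u^*\|\le1$. As $\|z^*\|<M$, we get $\|u^*\|<1$, which forces $z=y$. Thus $B(0;r)\subseteq\operatorname{dom}f$. □

**Lemma 3.2.** *Suppose $y\in U$. Then there are $\delta>0$ and $\eta\in\mathbb R$ such that*
$$\delta\|z^*\|+\langle z^*,y-z\rangle\le\eta-f(z)\qquad\text{whenever }z^*\in\partial f(z).\tag{3.3}$$
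*In particular, $\partial f$ is locally bounded at $y$.*

**Proof.** By continuity, $|f|\le\eta$ on some ball $B(y;\delta)$. Take the supremum of $\langle z^*,w-z\rangle\le f(w)-f(z)$ over $w$ in this ball to obtain (3.3). If $\|z-y\|\le\delta/2$, then (3.3) gives $\|z^*\|\le4\eta/\delta$. □

**Lemma 3.3.** *Suppose $z_\alpha\to x$, $z_\alpha^*\in\partial f(z_\alpha)$, and the net $(z_\alpha^*)$ is bounded and converges weak\* to $x^*$. Then $x^*\in\partial f(x)$ and $f(z_\alpha)\to f(x)$.*

**Proof.** For $w\in\operatorname{dom}f$ we have $f(z_\alpha)\le f(w)+\langle z_\alpha^*,z_\alpha-w\rangle$, and hence
$$f(x)\le\liminf f(z_\alpha)\le\limsup f(z_\alpha)\le f(w)+\langle x^*,x-w\rangle.$$
So $x^*\in\partial f(x)$, and the choice $w=x$ gives the convergence. □

**Remark 3.4.** Lemma 3.1 is a special case of the theorems of Brøndsted–Rockafellar and Rockafellar–Veselý. Step (3.2) is the usual proof of the former [10, Chap. 3]. Adding a multiple of the norm is a familiar device, used for example in Simons's proof that $\partial f$ is maximal monotone. Estimates like (3.3) appear in the proof of [1, Lemma 4.4] and in [3, Fact 3.1]. Lemma 3.3 is standard.

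## 4. Essential Smoothness

The main theorem is [1, Theorem 5.6].

**Theorem 4.1 (Essential Smoothness).** *These five conditions are equivalent.*

(i) *$f$ is essentially smooth.*

(ii) *$U\ne\emptyset$, and $\partial f$ is single-valued on its domain.*

(iii) *$\operatorname{dom}\partial f=U\ne\emptyset$, and $\partial f$ is single-valued on its domain.*

(iv) *$U\neq\emptyset$, $f$ is differentiable on $U$, and for all $x\in\operatorname{dom}f\setminus U$ and $y\in U$,*
$$\lim_{t\to0^+}f'(x+t(y-x);y-x)=-\infty.$$

(v) *$U\neq\emptyset$, $f$ is differentiable on $U$, and $\|\nabla f(x_n)\|\to+\infty$ whenever a sequence $(x_n)$ in $U$ converges to a point of $\operatorname{bdry}\operatorname{dom}f$.*

**Proof.** (i) ⇒ (ii): By Lemma 3.1, $\emptyset\ne\operatorname{dom}\partial f\subseteq U$.

(ii) ⇒ (iii): Fact 2.2 gives $U\subseteq\operatorname{dom}\partial f$. Suppose $x^*\in\partial f(x)$ with $x\notin U$. Separating $x$ from $U$ yields $v^*\neq0$ with $\langle v^*,\cdot-x\rangle\le0$ on $U$, and hence on $\operatorname{dom}f$. Then $x^*+v^*$ is a second subgradient at $x$, contrary to (ii).

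(iii) ⇒ (v): Differentiability follows from Fact 2.2. Let $(x_n)$ in $U$ converge to $x\in\operatorname{bdry}\operatorname{dom}f$. If $(\nabla f(x_n))$ had a bounded subsequence, that subsequence would have a weak\* cluster point. By Lemma 3.3 this point would lie in $\partial f(x)$, which is empty by (iii).

(v) ⇒ (iv): Fix $x\in\operatorname{dom}f\setminus U$ and $y\in U$. For $0<t<1$, put $x_t=x+t(y-x)\in U$. Since $y-x_t=(1-t)(y-x)$, inequality (3.3) reads
$$(1-t)f'(x_t;y-x)\le\eta-f(x_t)-\delta\|\nabla f(x_t)\|.$$
As $t\to0^+$, we have $\liminf f(x_t)\ge f(x)$, and $\|\nabla f(x_t)\|\to+\infty$ by (v). So the right side tends to $-\infty$.

(iv) ⇒ (i): Suppose $x^*\in\partial f(x)$ with $x\notin U$. Take $y\in U$ and define $x_t$ as above. Adding the subgradient inequalities at $x$ and $x_t$ and dividing by $t$ gives
$$f'(x_t;y-x)=\langle\nabla f(x_t),y-x\rangle\ge\langle x^*,y-x\rangle,$$
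contrary to (iv). Hence $\operatorname{dom}\partial f\subseteq U$. On $U$, the map $\partial f$ is single-valued by Fact 2.2 and locally bounded by Lemma 3.2. □

**Remark 4.2.** The steps (ii) ⇒ (iii) and (iii) ⇒ (v) use the same ideas as [1], without maximal monotonicity. The main saving comes from proving (v) ⇒ (iv) directly. In [1], condition (iv) is reached from (ii), so one must show that a finite value of $f'(x;y-x)$ produces a subgradient at the boundary point $x$. This is the dichotomy theorem, which the cycle above never needs.

## 5. The Subdifferential Formula

Let $A$ be a subset of the graph of $\partial f$, and let $\operatorname{dom}A$ be its projection onto $X$. For $x\in X$, define $L_A(x)$ as the set of weak\* limits of bounded nets $(z_\alpha^*)$ such that $(z_\alpha,z_\alpha^*)\in A$ for some net $z_\alpha\to x$. Write $N(x)=N_{\operatorname{dom}f}(x)$.

**Theorem 5.1 (Subdifferential Formula).** *Suppose $\emptyset\neq U\subseteq\operatorname{cl}\operatorname{dom}A$. Then, for every $x\in X$,*
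$$\partial f(x)=N(x)+\operatorname{cl}_{w^*}\operatorname{conv}L_A(x).$$

**Proof.** "⊇": The set $\partial f(x)$ is convex, weak\* closed and stable under addition of elements of $N(x)$. It contains $L_A(x)$ by Lemma 3.3.

"⊆": Let $x^*\in\partial f(x)$. Assume (3.1), translating $A$ along with the graph of $\partial f$. Put $L=L_A(0)$ and $\sigma=\sup\langle L,\cdot\rangle$. We claim that
$$0\le\sigma(y)\le f(y)\qquad\text{for every }y\in U.\tag{5.1}$$
The upper bound holds because $L\subseteq\partial f(0)$.

For the lower bound, note that $y/n\in U$ for $n\geq1$. So we can choose $(z_n,z_n^*)\in A$ with $\|nz_n-y\|\le1/n$, and then $z_n\to0$. Since $\langle z_n^*,z_n\rangle\ge f(z_n)\ge0$,
$$\langle z_n^*,y\rangle\ \ge\ \langle z_n^*,y-z_n\rangle\ \ge\ \langle z_n^*,y-nz_n\rangle\ \ge\ -\|z_n^*\|/n.\tag{5.2}$$
Together with (3.3), this gives $(\delta-1/n)\|z_n^*\|\le\eta$. Thus $(z_n^*)$ is bounded and has a weak\* cluster point $z^*\in L$. By (5.2), $\langle z^*,y\rangle\ge0$. This proves (5.1) and shows that $L\neq\emptyset$.

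The set $V=U\cup\{0\}$ is convex by Fact 2.1, and (5.1) says that $0$ minimizes $\sigma+\iota_V$. At any point of $U$, the function $\sigma$ is finite and $\iota_V$ is finite and continuous. Facts 2.3 and 2.6 therefore give
$$0\in\partial\sigma(0)+N_V(0)=\operatorname{cl}_{w^*}\operatorname{conv}L+N(0).$$
Here $N_V(0)=N(0)$ because $V\subseteq\operatorname{dom}f\subseteq\operatorname{cl}V$. □

To recover [1, Theorem 4.5], let $S(x)$ be the set of weak\* limits of bounded nets $z_\alpha^*\in\partial f(z_\alpha)$, where $(z_\alpha)$ is a bounded net in $U$ with $z_\alpha\to x$ and $f(z_\alpha)\to f(x)$. Define $G(x)$ in the same way, but with $z_\alpha\in\operatorname{dom}\nabla f$ and $z_\alpha^*=\nabla f(z_\alpha)$.

**Corollary 5.2.** *Suppose $U\ne\emptyset$ and $x\in X$. Then*
$$\partial f(x)=N(x)+\operatorname{cl}_{w^*}\operatorname{conv}S(x)=\operatorname{cl}_{w^*}\bigl(N(x)+\operatorname{cl}_{w^*}\operatorname{conv}S(x)\bigr).$$
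*If $\operatorname{dom}\nabla f$ is dense in $\operatorname{dom}\partial f$, the same holds with $G(x)$ in place of $S(x)$.*

**Proof.** Apply Theorem 5.1 to the part of the graph of $\partial f$ lying over $U$, and to the graph of $\nabla f$. The resulting sets $L_A(x)$ are $S(x)$ and $G(x)$, since a convergent net has a bounded tail and Lemma 3.3 makes $f(z_\alpha)\to f(x)$ automatic. The outer closure changes nothing, because $\partial f(x)$ is weak\* closed. □

**Remark 5.3.** If $B_{X^*}$ is weak\* sequentially compact, the point $z^*$ in the proof of Theorem 5.1 is the limit of a subsequence. Nets may then be replaced by sequences in both results, as in [1, Observation 4.9].

**Remark 5.4.** Approaching $x$ near a segment, as in the proof of (5.1), is an idea taken from [1, Lemma 4.4] and [3, Proposition 4.2]. The simplification is the last paragraph of the proof. It replaces both the tangent cone analysis of [1] and [3, Proposition 4.1] and the closedness argument in [3, Theorem 4.7]. A step of the same kind, with a ball in place of $L$, occurs in [9, Corollary 3.3].

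## 6. Legendre Functions: Duality, Compatibility, and Zone Consistency

These consequences are derived along the lines of [1, Secs. 5 and 7]. We include proofs to show that nothing else from [1] is needed.

**Lemma 6.1.** *The function $f$ is strictly convex on every convex subset of $\operatorname{dom}\partial f$ if and only if $(\partial f)^{-1}$ is single-valued on its domain.*

**Proof.** "⇒": The set $(\partial f)^{-1}(x^*)$ consists of the minimizers of $f-x^*$. It is a convex subset of $\operatorname{dom}\partial f$ on which $f$ is affine, so it has at most one point.

"⇐": Suppose $x\ne y$, $0<t<1$, and $z=(1-t)x+ty\in\operatorname{dom}\partial f$ satisfies $f(z)=(1-t)f(x)+tf(y)$. Take $z^*\in\partial f(z)$. The minimum value of $f-z^*$ is then a weighted average of its values at $x$ and $y$. Hence both points are minimizers, and both lie in $(\partial f)^{-1}(z^*)$. □

**Theorem 6.2 (Duality).** *Suppose $X$ is reflexive. Then essential smoothness of either of $f$, $f^*$ is equivalent to essential strict convexity of the other. In particular, $f$ is Legendre exactly when $f^*$ is.*

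**Proof.** By Lemma 6.1, essential strict convexity means that the inverse of the subdifferential is single-valued and locally bounded on its domain. By Fact 2.5 and reflexivity, $\partial f$ and $\partial f^*$ are inverse to each other. □

**Theorem 6.3 (Compatibility).** *Suppose $X$ is Euclidean. Then each of the three notions in Sec. 1.1 agrees with its classical counterpart.*

**Proof.** For essential smoothness, this is (i) ⇔ (v) of Theorem 4.1. It remains to show that classical essential strict convexity makes $(\partial f)^{-1}=\partial f^*$ locally bounded on its domain.

By Lemmas 6.1 and 3.1, $\partial f^*$ is single-valued on its nonempty domain. If $\operatorname{dom}f^*$ had empty interior, it would lie in a hyperplane. A normal to that hyperplane could be added to any subgradient of $f^*$, contradicting single-valuedness. So (ii) ⇒ (i) of Theorem 4.1 applies to $f^*$. □

**Theorem 6.4 (Zone Consistency).** *Suppose $X$ is reflexive, $f$ is Legendre, $y\in U$, and $C$ is a closed convex set that meets $U$. Then the Bregman distance*
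$$D_f(\cdot,y)=f-f(y)-\langle\nabla f(y),\cdot-y\rangle$$
*has exactly one minimizer over $C$, and this minimizer lies in $U$.*

**Proof.** By Theorem 4.1, $y^*=\nabla f(y)$ exists. We must minimize $g=f-y^*$ over $C$.

Since $y^*\in\operatorname{dom}\partial f^*$ and $f^*$ is essentially smooth (Theorem 6.2), Lemma 3.1 places $y^*$ in $\operatorname{int}\operatorname{dom}f^*$. Thus $f^*\le\eta$ on some ball $B(y^*;\delta)$. Taking the supremum of $f(x)\ge\langle w^*,x\rangle-\eta$ over $w^*$ in this ball gives $g\ge\delta\|\cdot\|-\eta$. So $g+\iota_C$ is proper, weakly lower semicontinuous and coercive, and it has a minimizer by reflexivity.

As $g$ is continuous at a point of $C\cap U$, the sum rule puts every minimizer in $\operatorname{dom}\partial g=\operatorname{dom}\partial f$, which equals $U$ by Theorem 4.1. The minimizers therefore form a convex subset of $\operatorname{dom}\partial f$ on which $f$ is affine. By essential strict convexity, there is only one. □
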